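# The price of the offline/online decomposition in Hamiltonian reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy reconstruction method of Maday and Salomon fixes all control functions before any measurement is taken. We determine what this restriction costs when a dipole operator with $K$ unknown coefficients in an $N$-level Schrödinger equation is reconstructed from one complex overlap per experiment.

For exact data, we consider a compact set of controllable, pairwise inequivalent candidates with nonempty interior. For a small tolerance and a long time horizon, the minimal number of experiments is exactly $\lceil K/2\rceil$ offline, and exactly $1+\lceil\log_3(K-1)\rceil$ if each control may depend on the earlier data. Under a mild condition on the free evolution, an arbitrarily short horizon costs at most one more experiment.

For noisy data, we assume a periodic free evolution, weak fields, and an observed state equal to the initial one. An adaptive greedy algorithm then solves the min-max reconstruction problem to a given tolerance, for every dipole of norm at most one. It needs polynomially many experiments at an inverse-polynomial noise level. For nondegenerate transitions, an initial eigenstate and a suitable horizon proportional to $N$, every offline design with the same horizon and noise needs at least $N^{(1-o(1))N}$ experiments.

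## 1. Introduction

The dipole operator of a quantum system can be identified by driving the system with laser fields and fitting a model to the measured responses. Every field requires a laboratory experiment, so one would like to use as few fields as possible.

There are two ways to choose them. The closed-loop methods of Geremia and Rabitz [10] and of Le Bris, Mirrahimi, Rabitz and Turinici [15] compute each field from the data collected so far. The method of Maday and Salomon [20] computes $K$ fields offline, where $K$ is the number of unknown coefficients, and only then goes to the laboratory.

The theory of the offline approach was started by Buchwald, Ciaramella and Salomon [5]. They proved convergence of the greedy algorithm for linear systems and observed that an optimized variant saves experiments. Local convergence results for bilinear systems followed in [6]. Leghtas, Turinici, Rabitz and Rouchon [17] obtained local identifiability with one field per unknown. Sontag [21] showed that $2K+1$ generic experiments suffice for analytic models. All these counts are linear in $K$. To our knowledge, it was not known whether such counts are necessary for the bilinear problem, or whether anything is lost by working offline.

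The goal of this work is to answer these two questions. The loss turns out to be exponential in two different regimes.

- **Exact data (Theorem 5.6).** Suppose that the candidate dipoles are controllable and pairwise inequivalent (Assumption 3.2). For a small tolerance and a long horizon, the optimal numbers of experiments are
$$\lceil K/2\rceil\ \text{ offline},\qquad 1+\lceil\log_3(K-1)\rceil\ \text{ adaptively}.$$
At most one more is needed for any horizon at which the free evolution does not carry the initial state to a multiple of the observed one. This gain has no counterpart in the linear model of [5].
- **Noisy data (Theorems 6.3 and 6.4).** Suppose that the free evolution is periodic, the fields are weak and the initial state is observed. Then an adaptive greedy algorithm solves, to any tolerance, the min-max problem that [5] singles out as the ideal goal of reconstruction. The number of experiments and the inverse noise level are polynomial, and no controllability or initial guess is needed. For a class of systems satisfying the same hypotheses, offline designs need superexponentially many experiments.

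Several ingredients come from earlier work. Krieg, Novak and Ullrich [14] discovered that logarithmically many adaptive evaluations of *arbitrary* continuous real functionals locate a vector, and Ullrich [23] proved a lower bound of logarithmic order. Algorithm 5.1 is a complex version of the scheme in [14], including its last step, which is credited there to Dolbeault. The authors of [14] suspect that their information model is too general to be realistic. We show that Schrödinger experiments realize it. For this we use the Lie-algebraic approach to ensemble control [2, 7, 18, 19] and an ensemble version of nonsingular controls [22].

The exact lower bound for complex data needs more than the dimension count of Gromov [11] (see also [4]). We obtain it from planarity, using the layering technique of [9, 12, 16]. The analysis of the greedy algorithm combines echo experiments with Angluin's use of prefixes of counterexamples [3] and the determinant potential of linear bandit theory [1].

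Section 2 fixes the notation and Section 3 formulates the problem. Section 4 describes which functions of the unknown can be measured. Exact data are analyzed in Section 5. Noisy data are treated in Section 6, which is independent of Sections 4 and 5. Section 7 contains the conclusions.

## 2. Notation

The scalar product on $\mathbb C^N$ is $\langle v,w\rangle=v^*w$, and $e_1,\dots,e_N$ are the canonical vectors. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Distances and diameters in $\mathbb R^K$ refer to $\|\cdot\|_\infty$.

We write ${\rm Sym}(N)$ for the real symmetric matrices, $\mathfrak u(N)$ for the skew-Hermitian matrices and $\mathfrak{su}(N)$ for the traceless elements of $\mathfrak u(N)$. The traceless part of $A$ is $A^\circ=A-N^{-1}({\rm tr}A)I$. Spaces of continuous functions carry the uniform norm.

A matrix ${\rm diag}(E_1,\dots,E_N)$ has *nondegenerate transitions* if the $N(N-1)$ numbers $E_j-E_k$, $j\ne k$, are pairwise distinct.

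## 3. Offline and adaptive Hamiltonian reconstruction

Let $N\ge2$, $H\in{\rm Sym}(N)$, and let $\psi_0,\psi_1\in\mathbb C^N$ be unit vectors. We consider
$$i\dot\psi(t)=[H+\epsilon(t)\mu]\psi(t),\qquad\psi(0)=\psi_0,\tag{3.1}$$
with controls in $E_{ad}(T)=\{\epsilon\in L^2(0,T;\mathbb R):|\epsilon|\le1\}$. Any other amplitude bound can be absorbed in $\mu$. We denote the propagator at the final time by $U(\mu,\epsilon)$. The measured quantity is
$$\varphi(\mu,\epsilon)=\langle\psi_1,U(\mu,\epsilon)\psi_0\rangle .$$
As in [5, 20], the true dipole is $\mu^\star=\mu(\alpha^\star)$, where $\mu(\alpha)=\sum_{j=1}^K\alpha_j\mu_j$. The matrices $\mu_1,\dots,\mu_K\in{\rm Sym}(N)$ are linearly independent, and $K\geq 2$.

**Definition 3.1 (Strategies).** An *adaptive strategy* with $n$ experiments and noise level $\sigma\geq0$ applies admissible controls $\epsilon^1,\dots,\epsilon^n$ and receives data $y_k$ with $|y_k-\varphi(\mu^\star,\epsilon^k)|\le\sigma$. Each $\epsilon^k$ is an arbitrary function of $y_1,\dots,y_{k-1}$, and the output is an arbitrary function of all the data. The strategy is *offline* if the controls do not depend on the data. Strategies are deterministic, and errors are measured in the worst case.

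For exact data ($\sigma=0$), we assume that $\alpha^\star$ lies in a known compact set $X\subset\mathbb R^K$. We denote by $n_{\rm ad}(\eta,T)$ the least $n$ for which some strategy with controls in $E_{ad}(T)$ returns every $\alpha^\star\in X$ up to an error $\eta$. The number $n_{\rm off}(\eta,T)$ is defined in the same way for offline strategies.

For noisy data, we measure the error by
$$d_T(\mu,\mu^\star)=\sup_{\epsilon\in E_{ad}(T)}|\varphi(\mu,\epsilon)-\varphi(\mu^\star,\epsilon)|.\tag{3.2}$$
Minimizing (3.2) over $\mu$ is the min-max problem of [5, Section 3], with bounded controls.

The following hypothesis is used in Sections 4 and 5 only.

**Assumption 3.2 (Controllable and inequivalent candidates).**

1. For every $\alpha\in X$, the matrices $iH^\circ$ and $i\mu(\alpha)^\circ$ generate $\mathfrak{su}(N)$.
2. If $\alpha,\beta\in X$ and an automorphism of $\mathfrak{su}(N)$ fixes $iH^\circ$ and maps $i\mu(\alpha)^\circ$ to $i\mu(\beta)^\circ$, then $\mu(\alpha)^\circ=\mu(\beta)^\circ$.

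**Example 3.3 (Nondegenerate transitions).** Let $N\ge3$, let $H$ be diagonal with nondegenerate transitions, and let $[\mu(\alpha)]_{j,j+1}>0$ for all $j<N$ and $\alpha\in X$. Then Assumption 3.2 holds.

Indeed, polynomials in ${\rm ad}(iH)$ applied to $i\mu(\alpha)^\circ$ give $i(e_je_{j+1}^\top+e_{j+1}e_j^\top)$ and $e_je_{j+1}^\top-e_{j+1}e_j^\top$. These matrices generate $\mathfrak{su}(N)$. Every automorphism has the form $Z\mapsto VZV^*$ or $Z\mapsto V\bar ZV^*$ with $V$ unitary. If one of the second type fixed $iH^\circ$, the spectrum of $H^\circ$ would be symmetric, and its first and last gaps would coincide. If one of the first type fixes $iH^\circ$, then $V$ is diagonal. The positivity of the entries $(j,j+1)$ then forces $V$ to be scalar.

In particular, the assumption holds for the test case of [5], where $H=10^{-2}{\rm diag}(1,2,4)$, on all the hypercubes considered there with the canonical basis.

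**Remark 3.4 (Linear systems).** In the linear model of [5, Section 4], an experiment returns $P$ real numbers that are affine in $\alpha$. Run a strategy with $\alpha^\star$ at the center of a cube. If $nP<K$, a whole line through the center produces the same controls and the same data. Hence at least $K/P$ experiments are needed there, adaptive or not.

## 4. Measurable functions of the unknown

Throughout this section, Assumption 3.2 holds. We set $\theta(\alpha)=N^{-1}{\rm tr}\,\mu(\alpha)$. A function on $X$ is called *reduced* if it is a continuous function of $\mu(\alpha)^\circ$. The trace enters the propagator only through the factor $\exp(-i\theta\int\epsilon)$. We show that, apart from such a factor, any reduced function can be measured.

We use the Stone–Weierstrass theorem for postliminal $C^*$-algebras [8, Section 11.1] in the following form. *Let $Y$ be compact. Suppose that the point evaluations of a $C^*$-subalgebra of $C(Y,\mathbb C^{d\times d})$ are irreducible and pairwise inequivalent representations. Then the subalgebra is all of $C(Y,\mathbb C^{d\times d})$.*

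**Lemma 4.1 (Invariant subspaces).** Let $\mathcal J\subset C(X,\mathfrak u(N))$ be a closed real subspace. Suppose that it contains $i\mu(\cdot)$ and is invariant under pointwise brackets with $iH$ and $i\mu(\cdot)$. Then $\mathcal J$ contains every reduced function $X\to\mathfrak{su}(N)$.

*Proof.* Set $\mathfrak g=\mathfrak{su}(N)$ and $Y=\{\mu(\alpha)^\circ:\alpha\in X\}$. Let $\mathcal A\subset C(Y,{\rm End}\,\mathfrak g)$ be the real unital algebra generated by ${\rm ad}(iH^\circ)$ and ${\rm ad}(i\mu^\circ)$. The generators are skew-symmetric for the trace scalar product, so the closure of $\mathcal A+i\mathcal A$ is a $C^*$-algebra.

By Assumption 3.2(1), its values at each point contain ${\rm ad}\,\mathfrak g$, which acts irreducibly on $\mathfrak{sl}(N,\mathbb C)$. Suppose that the evaluations at two points are equivalent. Conjugation by the intertwiner maps generators to generators, and hence maps ${\rm ad}\,\mathfrak g$ onto itself. It thus induces an automorphism as in Assumption 3.2(2), so the two points coincide. By the Stone–Weierstrass theorem, and by taking real parts, $\mathcal A$ is dense in $C(Y,{\rm End}\,\mathfrak g)$.

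The function $L_0=[iH,i\mu]\in\mathcal J$ is reduced and nowhere zero, and $\mathcal AL_0\subset\mathcal J$. Every reduced $L:X\to\mathfrak g$ is the image of $L_0$ under the continuous field of endomorphisms $Z\mapsto\langle L_0,Z\rangle L/\langle L_0,L_0\rangle$. Hence $L\in\mathcal J$. ∎

**Lemma 4.2 (Long horizons).** Let $f:X\to\mathbb C$ be reduced with $|f|\le1$, and let $u\in\mathbb R$ and $\kappa>0$. For every sufficiently large $T$ there is $\epsilon\in E_{ad}(T)$ such that
$$|\varphi(\mu(\alpha),\epsilon)-e^{-iu\theta(\alpha)}f(\alpha)|\le\kappa\quad\text{for all }\alpha\in X.$$

*Proof.* For $\epsilon\in E_{ad}(T)$ set $\widetilde U=e^{iTH}U(\mu(\cdot),\epsilon)$. This function does not change if $\epsilon$ is extended by zero. Let $\mathcal G$ be the uniform closure of all such functions, for all $T$.

Suppose that a first control is extended by zero up to time $t$ and followed by a second one. The result is $e^{itH}\widetilde U_2e^{-itH}\widetilde U_1$. There are arbitrarily large $t$ for which $e^{itH}$ is arbitrarily close to $I$, so $\mathcal G$ is a semigroup. Taking the first control to be zero shows that $\mathcal G$ is invariant under conjugation by $e^{itH}$, $t\ge0$.

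The constant controls $\pm1$ of duration $t/k$ give $\widetilde U=I\mp it\mu/k+O(k^{-2})$. Taking $k$-th powers, we obtain $e^{\mp it\mu}\in\mathcal G$. By the Lie–Trotter formula,
$$\mathcal J=\{L\in C(X,\mathfrak u(N)):e^{tL}\in\mathcal G\text{ for all }t\in\mathbb R\}$$
is a closed subspace. It contains $i\mu$ and is invariant under conjugation by $e^{itH}$ and $e^{it\mu}$, $t\geq0$. Differentiating at $t=0$ shows that Lemma 4.1 applies. Thus $\mathcal J$ contains all reduced $\mathfrak{su}(N)$-valued functions, and also $i\theta I=i\mu-i\mu^\circ$.

Fix a unit vector $\chi\perp\psi_0$. Put $z=f\arcsin(|f|)/|f|$, with $z=0$ where $f=0$, and $L=z\chi\psi_0^*-\bar z\psi_0\chi^*$. Then $\langle\chi,e^L\psi_0\rangle=f$.

Choose finitely many $V\in SU(N)$ such that the vectors $V\chi$ form a $\kappa/2$-net of the unit sphere. Each function $e^{-iu\theta}Ve^L$ lies in $\mathcal G$, so it is within $\kappa/2$ of the $\widetilde U$ of some control. Let $T$ exceed the durations of these controls, and select the one for which $\|V\chi-e^{iTH}\psi_1\|\le\kappa/2$. The claim follows from $\varphi=\langle e^{iTH}\psi_1,\widetilde U\psi_0\rangle$. ∎

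For a prescribed horizon, the same functions can be obtained from differences of two responses, one of which is always the same. We need the condition
$$|\langle\psi_1,e^{-iTH}\psi_0\rangle|<1.\tag{4.1}$$
It holds for all $T$ if, as in the test case of [5], $\psi_0$ and $\psi_1$ are orthogonal eigenvectors of $H$.

**Lemma 4.3 (Arbitrary horizons).** Let $T>0$ satisfy (4.1). For every sufficiently small $u>0$ there is $\epsilon^0\in E_{ad}(T)$ with the following property. For every reduced $f:X\to\mathbb C$ and every $\kappa>0$, there are $\epsilon\in E_{ad}(T)$ and $\lambda>0$ such that
$$\Big|\frac{\varphi(\mu(\alpha),\epsilon)-\varphi(\mu(\alpha),\epsilon^0)}{\lambda}-e^{-iu\theta(\alpha)}f(\alpha)\Big|\le\kappa\quad\text{for all }\alpha\in X.$$

*Proof.* Take a measurable set $\Sigma\subset(0,T)$ such that both $\Sigma$ and its complement have positive measure in every subinterval. Set $\epsilon^0=u|\Sigma|^{-1}1_\Sigma$. For small $u$ we have $|\epsilon^0|\le1/2$ and, by (4.1), $|\varphi(\mu(\cdot),\epsilon^0)|<1$ on $X$.

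Let $U(t)$ be the propagator of $\epsilon^0$, viewed as a function on $X$. For $h\in L^\infty(0,T;\mathbb R)$, Duhamel's formula gives, uniformly on $X$,
$$\varphi(\mu,\epsilon^0+\lambda h)=\varphi(\mu,\epsilon^0)+\lambda\langle\psi_1,U(T)\Lambda_h\psi_0\rangle+O(\lambda^2),\qquad\Lambda_h=-\int_0^Th(t)\,U(t)^*i\mu\,U(t)\,dt.$$

We claim that every reduced $\mathfrak{su}(N)$-valued function is a uniform limit of functions $\Lambda_h$. Let $\nu$ be a continuous real-linear functional on $C(X,\mathfrak u(N))$ that annihilates all $\Lambda_h$. The closed subspace
$$\mathcal J=\{L:\nu(U(t)^*LU(t))=0\text{ for all }t\in[0,T]\}$$
contains $i\mu$. For $L\in\mathcal J$, differentiation yields
$$\nu(U^*[iH,L]U)+\epsilon^0(t)\,\nu(U^*[i\mu,L]U)=0\quad\text{for a.e. }t.$$
The two values of $\nu$ are continuous in $t$. The first vanishes almost everywhere outside $\Sigma$, hence everywhere. The second then vanishes almost everywhere on $\Sigma$, hence everywhere. So Lemma 4.1 applies to $\mathcal J$. Taking $t=0$ and using the Hahn–Banach theorem proves the claim.

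Write $U(T)=e^{-iu\theta}W$ with $W$ reduced, and let $\chi$ be the component of $W^*\psi_1$ orthogonal to $\psi_0$. Then $\|\chi\|^2=1-|\varphi(\mu,\epsilon^0)|^2>0$. The function $L=(f\chi\psi_0^*-\bar f\psi_0\chi^*)/\|\chi\|^2$ is reduced and $\mathfrak{su}(N)$-valued, and $\langle\psi_1,U(T)L\psi_0\rangle=e^{-iu\theta}f$. It remains to approximate $L$ by some $\Lambda_h$ and to take $\epsilon=\epsilon^0+\lambda h$ with $\lambda$ small. ∎

## 5. The optimal number of experiments for exact data

### 5.1. An adaptive reconstruction algorithm

Let Assumption 3.2 hold. Fix $u>0$ such that $|u\theta|\le1/8$ on $X$, small enough for Lemma 4.3 if that lemma is used. We choose affine coordinates $(x_1,x_2,x')\in\mathbb R\times\mathbb R\times\mathbb R^{K-2}$ with $|x_1|\le1/8$ and $0\le x_2\le1$ on $X$, as follows.

- If $I\in{\rm span}\{\mu_j\}$, we take $x_1=u\theta$ and let $(x_2,x')$ be affine coordinates of $\mu(\alpha)^\circ$.
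- Otherwise every continuous function on $X$ is reduced, and any choice will do.

In both cases, $e^{-ix_1}f(x_2,x')$ is the product of $e^{-iu\theta}$ and a reduced function whenever $f$ is continuous. Suppose that $|f|\le1$ on $X$. For any prescribed $\kappa>0$, one experiment then provides a number $y$ with
$$|y-e^{-ix_1}f(x_2,x')|\le\kappa\quad\text{at }\alpha^\star .$$
We call this *measuring $f$ with precision $\kappa$*. It requires either a long horizon (Lemma 4.2) or one preliminary experiment with $\epsilon^0$, shared by all $f$ (Lemma 4.3).

We also need a standard coloring of $\mathbb R^d$. For $\delta>0$ and $j=1,\dots,d+1$, let
$$D_j=\Big\{x\in\mathbb R^d:\ {\rm dist}\Big(\frac{x_k}\delta-\frac j{d+1},\mathbb Z\Big)\ge\frac1{3(d+1)}\ \text{ for all }k\Big\}.\tag{5.1}$$
Each $D_j$ is a locally finite disjoint union of closed cubes of side less than $\delta$. Each coordinate of a point violates the strict form of the inequality for at most one $j$. Hence the interiors of the $D_j$ cover $\mathbb R^d$.

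Take $d=K-2$. Let $\rho_1,\dots,\rho_{K-1}$ be a continuous partition of unity with $\rho_j=0$ outside $D_j$. We write $\rho_J=\sum_{j\in J}\rho_j$ and $\omega=e^{2\pi i/3}$.

**Algorithm 5.1 (Adaptive reconstruction, exact data).**

1. Set $J=\{1,\dots,K-1\}$.
2. *Selection step.* While $|J|>1$, split $J$ into three sets $J_0,J_1,J_2$ of size at most $\lceil|J|/3\rceil$. Measure
$$f_J=\frac{\rho_{J_0}+\omega\rho_{J_1}+\omega^2\rho_{J_2}}{\max(\rho_J,6^{-K})}$$
with precision $1/8$. Replace $J$ by the set $J_l$ for which ${\rm Re}(\omega^{-l}y)$ is largest.
3. *Localization step.* Now $J=\{j\}$. Let $Q_1,\dots,Q_M$ be the cubes of $D_j$ that meet the projection of $X$. Let $h:\mathbb R^{K-2}\to[1,M]$ be continuous with $h=c$ on $Q_c$. Measure $(2h(x')+x_2)/(2M+1)$, and read off $c$, $x_1$ and $x_2$.

**Lemma 5.1 (Convergence of Algorithm 5.1).** Let $\eta>0$. If $\delta$ and the precision parameter of the last measurement are small enough, Algorithm 5.1 determines every $\alpha^\star\in X$ up to an error $\eta$. It uses at most $1+\lceil\log_3(K-1)\rceil$ measurements.

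*Proof.* There are at most $\lceil\log_3(K-1)\rceil\le K$ selection steps. We show that $\rho_J\ge6^{-k}$ at $\alpha^\star$ after $k$ of them. This is clear for $k=0$.

If it holds before a step, then at $\alpha^\star$ we have $f_J=\sum_lw_l\omega^l$, where the weights $w_l=\rho_{J_l}/\rho_J$ sum to one. Since $|x_1|\le1/8$, we have $|y-f_J|\le1/4$. The three numbers ${\rm Re}(\omega^{-l}y)$ sum to zero, so the selected one is nonnegative. Therefore
$$\tfrac12(3w_l-1)={\rm Re}(\omega^{-l}f_J)\ge-\tfrac14,$$
that is, $w_l\ge1/6$.

At the end of the loop, $x'$ thus lies in some $Q_c$. The map $(x_1,x_2,c)\mapsto e^{-ix_1}(2c+x_2)$ is continuous and injective on the compact set $[-\frac18,\frac18]\times[0,1]\times\{1,\dots,M\}$. A sufficiently precise measurement therefore determines $c$ exactly and $x_1,x_2$ up to $\delta$. All coordinates are then known up to $\delta$. ∎

The decision tree involves fewer than $2K$ controls, and all of them can be computed offline. The data only decide which of them are applied.

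### 5.2. A matching lower bound

Can one do with fewer experiments? In this subsection we use only the continuity of $\varphi$ in $\alpha$. We fix a cube $Q\subset X$ of side $2r$ and a number $\delta>0$. A compact set $F\subset Q$ is called

- *flat* if there is a continuous $g:F\to\mathbb C$ that separates all pairs of points at distance at least $\delta$;
- *$s$-scattered* if it is a finite disjoint union of compact sets of diameter less than $s$.

Both properties pass to compact subsets and to finite disjoint unions. For disjoint unions of flat sets, one translates the images apart.

Let $F$ be flat, and extend $g$ continuously to $Q$. The pairs at distance at least $\delta$ form a compact set. Hence a small closed neighborhood of $F$ in $Q$ is still flat, and there is $\xi>0$ such that
$$\alpha,\beta\in F,\quad|g(\alpha)-g(\beta)|\le\xi\quad\Longrightarrow\quad\|\alpha-\beta\|_\infty<\delta.\tag{5.2}$$
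Pulling back a fine coloring (5.1) of the plane shows that every flat set is a union of three $\delta$-scattered sets.

**Lemma 5.2 (From strategies to coverings).** Suppose that a strategy with $n\ge1$ experiments yields different data for any two points of a compact set $F\subset Q$ at distance at least $\delta$. Then $F$ is a union of $3^{n-1}$ flat sets.

*Proof.* The case $n=1$ is the definition. Let $n>1$, and let $g$ be the response to the first control. By induction, each fiber $F\cap g^{-1}(y)$ is covered by $3^{n-2}$ flat sets. We may enlarge these sets so that their interiors in $Q$ cover the fiber. By compactness, they then cover $F\cap g^{-1}(O_y)$ for some open neighborhood $O_y$ of $y$.

Take a coloring (5.1) of the plane so fine that every square meeting $g(F)$ lies in some $O_y$. The preimage in $F$ of each square is a union of $3^{n-2}$ flat sets. Squares of one color have disjoint preimages, so the union of their $k$-th flat sets is flat for each $k$. The three colors give $3^{n-1}$ flat sets. ∎

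Counting three scattered sets for each flat set would lead only to $3^n\ge K+1$. We show instead that every flat set after the first contributes just *one* scattered set. The starting point is a variant of the layered decompositions of planar graphs in [9, 12, 16].

**Lemma 5.3 (A coloring of planar graphs).** Let $G$ be a finite planar graph, let a point $z_v\in\mathbb R^K$ be attached to each vertex $v$, and let $s>0$. The *size* of a vertex set is the diameter of its image under $z$. A *patch* is a connected vertex set of size at most $s$. A *chain* is a sequence of vertices in which any two consecutive ones lie in a common patch. If every edge is a patch, then the vertices can be colored with four colors so that every monochromatic chain has size at most $50s$.

*Proof.* We may assume that $G$ is connected. Let $\Lambda$ be a connected vertex set with a root $o$. Let $h_\Lambda(v)$ be the least number of steps of a chain from $o$ to $v$ that uses only patches contained in $\Lambda$. Then $h_\Lambda$ varies by at most one on each such patch, and $\|z_v-z_o\|_\infty\le s\,h_\Lambda(v)$.

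Following a shortest chain backwards gives the following property.

(∗) For $0\le c\le h_\Lambda(v)$, there is a walk in $\{h_\Lambda\le h_\Lambda(v)\}$ from $v$ to $\{h_\Lambda\le h_\Lambda(v)-c\}$. It consists of $c$ consecutive pieces, each of which is a patch.

In particular, the sublevel sets of $h_\Lambda$ are connected.

Let $h$ be this function for the whole graph. For each $k$, choose a root in each component $\Lambda$ of $\{k-1\le h\le k+1\}$. Give a vertex $v\in\Lambda$ with $h(v)=k$ the color $(k\bmod2,\ h_\Lambda(v)\bmod2)$.

Consider a monochromatic chain. The function $h$ has a constant value $k$ on it. The patches joining its vertices lie in one component $\Lambda$ of $\{k-1\le h\le k+1\}$. Hence $h_\Lambda$ also has a constant value $k'$ on the chain.

Suppose that the chain has size greater than $50s$. Then $k,k'>25$. Since its steps have size at most $s$, it contains vertices $v_1,v_2,v_3$ whose points $z_{v_a}$ are more than $24s$ apart. Let $S_1$ be the union of the patches joining the chain, and let
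$$S_2=\{v\in\Lambda:h_\Lambda(v)\le k'-9\},\qquad S_3=\{h\le k-2\}.$$
These three sets are connected. They are pairwise disjoint, because $S_1\subset\Lambda$ and $h_\Lambda\ge k'-1$ on $S_1$.

Fix $a\in\{1,2,3\}$. By (∗), a walk of nine pieces in $\Lambda$ leads from $v_a$ to $S_2$. Stop it at its first vertex in $S_2$. Keep only the part strictly between its last vertex in $S_1$ and that endpoint. This part contains a vertex $w$ with $h_\Lambda(w)=k'-5$.

By (∗) again, a walk of at most three pieces in $\{h\le k+1\}$ leads from $w$ to $S_3$. Keep the part before its first vertex in $S_3$. This part lies in $\Lambda$ and consists of at most three consecutive patches. Hence $k'-8\le h_\Lambda\le k'-2$ on it.

The union $R_a$ of the two retained parts is connected. It is disjoint from $S_1,S_2,S_3$ and adjacent to each of them. Its points lie within $12s$ of $z_{v_a}$, so $R_1,R_2,R_3$ are pairwise disjoint. Thus $G$ has a $K_{3,3}$ minor, which contradicts planarity. ∎

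**Lemma 5.4 (Absorption of scattered sets).** Let $F$ be flat and $s\ge\delta$. Then $F$ is a union of four compact sets $C_1,\dots,C_4$ such that $C_l\cup Y$ is $160s$-scattered for every $l$ and every $s$-scattered $Y\subset F$.

*Proof.* Take $g$ and $\xi$ as in (5.2), and tile the plane with closed regular hexagons of diameter $\xi/2$. The hexagons $v$ meeting $g(F)$, joined when they touch, form a planar graph. Set $Z_v=F\cap g^{-1}(v)$ and pick $z_v\in Z_v$. Edges have size less than $\delta$. Apply Lemma 5.3 with $3s$ in place of $s$, and let $C_l$ be the union of the $Z_v$ of color $l$.

Write $Y$ as a disjoint union of compact pieces $Y_b$ of diameter less than $s$. The vertex set $\{v:Z_v\cap Y_b\ne\emptyset\}$ has size at most $s+2\delta\le3s$. After splitting $Y_b$ according to the components of this vertex set, we may assume that the vertex set is connected. It is then a patch.

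Consider the intersection graph of the pieces $Y_b$ and the sets $Z_v$ of color $l$. Its components partition $C_l\cup Y$ into finitely many compact sets. A component containing no $Z_v$ is a single piece $Y_b$. In any other component, any two of the vertices $v$ are joined by a monochromatic chain, and every point is within $2s$ of some $z_v$. Its diameter is therefore at most $150s+4s$. ∎

**Lemma 5.5 (Adding a flat set).** Let $a\ge3$ and $s\ge\delta$. If $Y_1,\dots,Y_a$ are $s$-scattered and $B$ is flat, then $Y_1\cup\dots\cup Y_a\cup B$ is a union of $a+1$ sets that are $160s$-scattered.

*Proof.* We may assume that $B\neq\emptyset$. Let $\varrho={\rm dist}(\cdot,B)$, and choose $t>0$ such that $F=\{\varrho\le t\}$ is flat. With the sets of Lemma 5.4 for $F$, put $B_l=B\cap C_l$ for $l\le4$ and $B_l=\emptyset$ for $l>4$. Choose pairwise disjoint intervals $[t_l,t_l']\subset(0,t)$ with $t_l<t_l'$, for $l=1,\dots,a$. Define
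$$Y_l'=\big(B_l\cup(Y_l\cap\{\varrho\le t_l\})\big)\cup\big(Y_l\cap\{\varrho\ge t_l'\}\big),\qquad l\le a,$$
$$Y_{a+1}'=B_{a+1}\cup\bigcup_{l\le a}\big(Y_l\cap\{t_l\le\varrho\le t_l'\}\big).$$
These sets have the required union, since $a+1\ge4$.

For $l\le a$, the first part of $Y_l'$ is $160s$-scattered by Lemma 5.4. The second part is $s$-scattered and disjoint from the first. The parts of $Y'_{a+1}$ are $160s$-scattered and pairwise disjoint, because $\varrho$ has disjoint ranges on them. ∎

We can now prove the first main result.

**Theorem 5.6 (Optimal number of experiments).** Let Assumption 3.2 hold, let $X$ contain a cube of side $2r$, and let $0<\eta<160^{-K}r$. For exact data and every $T>0$,
$$n_{\rm off}(\eta,T)\ge\lceil K/2\rceil,\qquad n_{\rm ad}(\eta,T)\ge1+\lceil\log_3(K-1)\rceil.\tag{5.3}$$
Both bounds are equalities for all sufficiently large $T$, where the threshold depends on the system, on $X$ and on $\eta$. For every $T>0$ satisfying (4.1), each bound is exceeded by at most one.

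*Proof.* *Offline lower bound.* If $2n<K$, the Borsuk–Ulam theorem gives two antipodal points of $\partial Q$ with the same $n$ complex data. The error at one of them is at least $r>\eta$.

*Adaptive lower bound.* Since $\eta<r$, at least one experiment is needed. Set $\delta=2\cdot160^{-K}r$. Points with the same data are at distance at most $2\eta<\delta$. By Lemma 5.2, $Q$ is a union of $m=3^{n-1}$ flat sets.

The first of them is a union of three $\delta$-scattered sets. Applying Lemma 5.5 to the others in turn, we write $Q$ as a union of $m+2$ sets that are $160^{m-1}\delta$-scattered.

Suppose that $m\le K-2$. Then the pieces form a finite closed covering of $Q$ in which no set meets two opposite faces and no point lies in more than $K$ sets. This contradicts Lebesgue's covering theorem. Hence $3^{n-1}\ge K-1$.

*Upper bounds.* In the adaptive case we use Lemma 5.1. In the offline case we measure $(1+x_2)/2$ and the functions $c(x_{2j-1}+ix_{2j})$ for $2\le j\le\lceil K/2\rceil$. Here $x'=(x_3,\dots,x_K)$, $x_{K+1}=0$, and $c>0$ is small. Multiplied by $e^{-ix_1}$, these $\lceil K/2\rceil$ functions define a continuous injective map on the compact set $X$. Sufficiently precise measurements thus determine $\alpha^\star$ up to $\eta$.

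Both strategies involve finitely many functions. Lemma 4.2 realizes all of them for large $T$. Under (4.1), Lemma 4.3 realizes all of them with one additional experiment. ∎

**Example 5.7 (The full ansatz).** In the setting of Example 3.3, let the $\mu_j$ span ${\rm Sym}(N)$ and let $X$ have nonempty interior. For small tolerances and long horizons, the optimal numbers are as follows.

| $N$ | $K$ | offline | adaptive |
|---|---|---|---|
| 3 | 6 | 3 | 3 |
| 10 | 55 | 28 | 5 |
| 100 | 5050 | 2525 | 9 |

**Remark 5.8 (The role of exact data).** For long horizons, the selection steps need only a fixed precision. The localization step, however, must distinguish a number of outcomes that is exponential in $K$. By the entropy bounds of [13], a logarithmic count is impossible at a fixed noise level. Theorem 5.6 is therefore a statement about the noise-free model of [5, 20].

## 6. Noisy data

Remark 5.8 raises the question of whether adaptivity still matters when the data are noisy. We show that it does, now for the error (3.2).

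Throughout this section we assume
$$\psi_1=\psi_0,\qquad e^{-i\tau H}=I,\qquad\mu^\star\in\mathcal M\subset\{\mu\in{\rm Sym}(N):\|\mu\|\le1\},\tag{6.1}$$
where the set $\mathcal M$ is known. All durations are multiples of the period $\tau$, so controls can be extended by zero without changing the response. The period will be small. After a rescaling of time, this means that $H$ is fixed and the fields are weak.

### 6.1. An adaptive greedy algorithm

Cut a control $\epsilon$ into its pieces $w_1,\dots,w_n\in E_{ad}(\tau)$, one for each period. Define
$$A(\mu,w)=\frac1\tau\int_0^\tau w(t)e^{itH}\mu e^{-itH}dt,\qquad\overline U(\mu,\epsilon)=e^{-i\tau A(\mu,w_n)}\cdots e^{-i\tau A(\mu,w_1)},$$
and $\overline\psi(\mu,\epsilon)=\overline U(\mu,\epsilon)\psi_0$. The bar denotes averaging here. Concatenation of controls is written as a product, from left to right in time.

The *echo* $\epsilon^\dagger$ is the control with pieces $-w_n,\dots,-w_1$. It satisfies $\overline U(\mu,\epsilon^\dagger)=\overline U(\mu,\epsilon)^*$ for every $\mu$. Hence
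$$\langle\psi_0,\overline\psi(\mu,\epsilon\tilde\epsilon^\dagger)\rangle=\langle\overline\psi(\mu,\tilde\epsilon),\overline\psi(\mu,\epsilon)\rangle.\tag{6.2}$$

Let $\Delta$ be a multiple of $\tau$. The *probes* $g_0,\dots,g_q\in E_{ad}(\Delta)$ are $g_0=0$, $g_1=1$, and the functions $\cos\nu t$ and $\sin\nu t$, where $\nu$ runs over the distinct positive differences of eigenvalues of $H$. There are at most $N^2$ probes.

**Lemma 6.1 (Averaging and probing).** Let $\|\mu\|\le1$.

1. For $\epsilon\in E_{ad}(t)$ one has $\|U(\mu,\epsilon)-\overline U(\mu,\epsilon)\|\le t\tau$.
2. For $w\in E_{ad}(\Delta)$ there are real numbers $\beta_0,\dots,\beta_q$, independent of $\mu$, with
$$\sum_a|\beta_a|\le4N+1,\qquad\Big\|\overline U(\mu,w)-\sum_a\beta_a\overline U(\mu,g_a)\Big\|\le2N\Delta^2.$$

*Proof.* Consider a Hermitian generator $B(\cdot)$ of norm at most one. Its propagator at time $t$ differs from $I-i\int_0^tB$ by at most $t^2/2$.

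Since $e^{-i\tau H}=I$, the true propagator over one period is generated by $w(t)e^{itH}\mu e^{-itH}$. Both it and the averaged propagator are within $\tau^2/2$ of $I-i\tau A(\mu,w)$. Summing over the periods proves (1).

In the same way, $\overline U(\mu,w)$ is within $\Delta^2/2$ of $I-i\int_0^\Delta w\,e^{itH}\mu e^{-itH}dt$ for $w\in E_{ad}(\Delta)$. The integral does not change if $w$ is replaced by its orthogonal projection $\sum_{a\ge1}\beta_ag_a$ onto the span of the probes. The probes are orthogonal, so Bessel's inequality gives $\sum_{a\ge1}\beta_a^2\le2$. Hence $\sum_{a\ge1}|\beta_a|\le2N$. With $\beta_0=1-\sum_{a\ge1}\beta_a$, the error in (2) is at most $(1+2N)\Delta^2/2$. ∎

Given $T\ge1$ and $0<\eta\le1$, we set
$$P=120NT/\eta\qquad\text{and assume}\qquad6T\tau\le\sigma\le P^{-8}.\tag{6.3}$$
We choose $\Delta\in[1/P,2/P]$ and put $L=\lceil T/\Delta\rceil$. A control in $E_{ad}(T)$, extended by zero, consists of $L$ blocks of length $\Delta$. Its *prefixes* are its restrictions to the first $l$ blocks, $l=1,\dots,L$.

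**Algorithm 6.1 (Adaptive greedy reconstruction).** Start with a list $\mathcal L$ containing only the empty control, and repeat the following steps.

1. *Measurement step.* For all $v,\tilde v\in\mathcal L$ and all probes $g_a,g_b$, apply the control $(vg_a)(\tilde vg_b)^\dagger$, unless this was done before.
2. *Fitting step.* Let $\mathcal M'$ be the set of all $\mu\in\mathcal M$ that reproduce every datum up to $\sigma$.
3. *Discriminatory step.* Look for $\mu,\tilde\mu\in\mathcal M'$ and $\epsilon\in E_{ad}(T)$ with $|\varphi(\mu,\epsilon)-\varphi(\tilde\mu,\epsilon)|>\eta$. If there are none, return any element of $\mathcal M'$. Otherwise append the $L$ prefixes of $\epsilon$ to $\mathcal L$.

All experiments last at most $2T+4\Delta\le3T$. The true dipole always belongs to $\mathcal M'$, so the output $\mu$ satisfies $d_T(\mu,\mu^\star)\le\eta$. It remains to bound the number of iterations.

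Let $m$ be the length of $\mathcal L$, and let $V(\mu)\in\mathbb C^{N\times m}$ have the columns $\overline\psi(\mu,v)$, $v\in\mathcal L$. We set
$$\lambda=N\Delta^2,\qquad G=\lambda^2I+V(\mu^\star)V(\mu^\star)^*.$$
Note that $NP^{-2}\le\lambda\le1/2$. The matrix $G$ measures progress, much as the matrix $\widehat W$ does in [5].

**Lemma 6.2 (A discriminating control reaches a new state).** Assume (6.1), (6.3) and $m\le P^3$. If the discriminatory step finds a control $\epsilon$, then $x=\overline\psi(\mu^\star,v)$ satisfies $x^*G^{-1}x>1$ for some prefix $v$ of $\epsilon$.

*Proof.* Let $x_0=\psi_0$, and let $x_1,\dots,x_L$ be the averaged states of the prefixes under $\mu^\star$. Suppose that $x_l^*G^{-1}x_l\le1$ for all $l\ge1$. We show that then $|\varphi(\mu,\epsilon)-\varphi(\mu^\star,\epsilon)|\le\eta/2$ for every $\mu\in\mathcal M'$. This contradicts the choice of $\epsilon$.

Write $V=V(\mu^\star)$ and $V'=V(\mu)$. For $l\ge1$ set $c_l=V^*G^{-1}x_l$. Then $x_l-Vc_l=\lambda^2G^{-1}x_l$, and
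$$\|c_l\|^2+\lambda^{-2}\|x_l-Vc_l\|^2=x_l^*G^{-1}x_l\le1.$$
Thus $\|c_l\|_1\le\sqrt m$ and $\|x_l-Vc_l\|\le\lambda$. The same bounds hold for $c_0=e_1$, which satisfies $Vc_0=V'c_0=\psi_0$.

Consider the Gram matrices of the families $(\overline\psi(\mu,vg_a))_{v,a}$ and $(\overline\psi(\mu^\star,vg_a))_{v,a}$. By (6.2) and Lemma 6.1(1), their entries differ by at most $2\sigma+6T\tau\le4\sigma$. Consequently, for coefficients $z$ with $\|z\|_1\le(4N+2)\sqrt m$,
$$\Big|\,\big\|\sum z_{v,a}\overline\psi(\mu,vg_a)\big\|-\big\|\sum z_{v,a}\overline\psi(\mu^\star,vg_a)\big\|\,\Big|\le2\sqrt\sigma\,\|z\|_1\le10NP^{-5/2}\le\lambda.\tag{6.4}$$
In particular, $\|Vc_l\|$ and $\|V'c_l\|$ are at most $1+2\lambda\le2$.

Let $W_l$ and $W_l'$ be the averaged propagators of the $l$-th block under $\mu^\star$ and $\mu$. We have $\|W_lVc_{l-1}-Vc_l\|\le2\lambda$. Replacing $W_l$ by its combination of probes from Lemma 6.1(2) costs at most $4\lambda$. Passing from $\mu^\star$ to $\mu$ by (6.4) costs $\lambda$. Replacing the combination of probes by $W_l'$ costs another $4\lambda$. Hence
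$$\|W_l'V'c_{l-1}-V'c_l\|\le11\lambda.$$
Since the $W_l'$ are unitary, it follows that $\|\overline\psi(\mu,\epsilon)-V'c_L\|\le11L\lambda$.

The Gram estimate also gives $|\langle\psi_0,(V'-V)c_L\rangle|\le4\sigma\sqrt m\le\lambda$. Moreover $\|Vc_L-x_L\|\le\lambda$, and the two averaging errors add up to at most $2T\tau\le\lambda$. Using $L\Delta\le2T$, we obtain
$$|\varphi(\mu,\epsilon)-\varphi(\mu^\star,\epsilon)|\le14L\lambda\le56NT/P<\eta/2.\qquad∎$$

**Theorem 6.3 (Convergence of the adaptive greedy algorithm).** Assume (6.1) and (6.3). For every $\mu^\star\in\mathcal M$ and all measurement errors bounded by $\sigma$, Algorithm 6.1 enlarges its list at most $7N\log_2P$ times. It performs at most $N^4P^6$ experiments, with controls in $E_{ad}(3T)$, and returns a dipole $\mu$ with $d_T(\mu,\mu^\star)\le\eta$.

*Proof.* Suppose that there are $k=\lfloor7N\log_2P\rfloor+1$ enlargements. Since $P\ge240$, we have $k\le NP$. Hence, up to that point, $m\le1+kL\le1+2NTP^2\le P^3$.

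Lemma 6.2 and the identity $\det(G+xx^*)=(1+x^*G^{-1}x)\det G$ show that each enlargement at least doubles $\det G$. The eigenvalues of $G$ always lie in $[\lambda^2,\lambda^2+m]$. Therefore
$$2^k\le(1+m/\lambda^2)^N\le P^{7N},$$
which contradicts the choice of $k$. The number of experiments is at most $m^2(q+1)^2\le N^4P^6$. ∎

### 6.2. A lower bound for offline designs

No offline design can match Theorem 6.3, even with much longer experiments.

**Theorem 6.4 (Offline designs need exponentially many experiments).** Assume (6.1), with $\mathcal M$ the whole unit ball and $\psi_0=e_1$. Let $H$ be diagonal with nondegenerate transitions. Let $T'\ge T\ge14N$ and $2T'\tau\le\sigma\le1/2$. Suppose that an offline strategy with $M$ controls in $E_{ad}(T')$ and noise level $\sigma$ always returns a dipole $\mu$ with $d_T(\mu,\mu^\star)\le1/2$. Then
$$M\ge\frac\sigma{\sqrt N}\Big(\frac{(N-1)^2}{4T'}\Big)^{N-1}.$$

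*Proof.* Set $n=N-1$. There are $n!$ orderings $p=(p_0,\dots,p_n)$ of the levels with $p_0=1$. For each of them and $0\le l\le n$, define
$$\mu_p^l=\frac12\sum_{k=1}^l\big(e_{p_{k-1}}e_{p_k}^\top+e_{p_k}e_{p_{k-1}}^\top\big)\in\mathcal M.$$

*Step 1: the dipoles $\mu_p^n$ and $\mu_p^{n-1}$ must be distinguished.* Choose a multiple $t_1\in[2\pi,7]$ of $\tau$. Consider the pulse $(2\pi/t_1)\cos((E_j-E_k)t)$ of duration $t_1$. Since the transitions are nondegenerate, its averaged propagator is
$$\exp\big(-i\pi[\mu]_{j,k}(e_je_k^\top+e_ke_j^\top)\big).$$
If $[\mu]_{j,k}=1/2$, it maps $e_j$ to $-ie_k$.

Apply these pulses along the first $n-1$ edges of $p$. Then apply the pulse of the last edge twice, and finally the echo of the first part. This takes a time at most $14n\le T$. The averaged response is $-1$ for $\mu_p^n$ and $+1$ for $\mu_p^{n-1}$. By Lemma 6.1(1), $d_T(\mu_p^n,\mu_p^{n-1})\ge2-2T\tau>1$.

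No output is valid for both dipoles. So the design contains a control on which their responses differ by more than $2\sigma$; otherwise the midpoints of the responses would be admissible data for both. For this control,
$$\|\overline\psi(\mu_p^n,\epsilon)-\overline\psi(\mu_p^{n-1},\epsilon)\|\ge2\sigma-2T'\tau\ge\sigma.\tag{6.5}$$

*Step 2: one control serves few orderings.* Fix $\epsilon\in E_{ad}(T')$. For a dipole with zero diagonal, the averaged evolution is generated by the piecewise constant matrix with entries $f_{jk}(t)[\mu]_{j,k}$. Here $f_{jj}=0$. For $j\ne k$, $f_{jk}(t)$ is the mean of $\epsilon(s)e^{i(E_j-E_k)s}$ over the period containing $t$. The frequencies are distinct multiples of $2\pi/\tau$, so Bessel's inequality gives $\sum_{j,k}|f_{jk}(t)|^2\le1$. Thus the matrix $F(t)=(|f_{jk}(t)|)_{j,k}$ has norm at most one.

Let $\psi^l(t)$ be the averaged trajectory for $\mu_p^l$. It is supported on $p_0,\dots,p_l$. Put $\gamma_0=1$ and $\gamma_l=\|\psi^l-\psi^{l-1}\|$ for $l\ge1$. Then $|[\psi^l]_{p_l}|\le\gamma_l$, and Duhamel's formula yields
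$$\gamma_l(t)\le\frac12\int_0^t[F(s)]_{p_{l-1},p_l}\,\gamma_{l-1}(s)\,ds.$$
We iterate this inequality and sum over $p$. Extending the sum to all sequences of levels starting at $1$, we get
$$\sum_p\gamma_n(T')\le2^{-n}\int_{0<s_1<\dots<s_n<T'}e_1^\top F(s_1)\cdots F(s_n)\mathbf 1\,ds\le\sqrt N\,\frac{(T'/2)^n}{n!},\tag{6.6}$$
where $\mathbf 1=(1,\dots,1)^\top$.

*Step 3: counting.* Summing (6.6) over the $M$ controls and using (6.5) gives $\sigma\,n!\le M\sqrt N\,(T'/2)^n/n!$. The claim follows from $n!\ge(n/e)^n$ and $e^2<8$. ∎

**Example 6.5 (Polynomial against superexponential).** Take $H=(2\pi/\tau)\,{\rm diag}(1,2,4,\dots,2^{N-1})$, which extends the test Hamiltonian of [5] to $N$ levels, and $\psi_0=\psi_1=e_1$. Let $\mathcal M$ be the unit ball, and let $T=14N$, $T'=3T$, $\eta=1/2$ and $\sigma=P^{-8}$. Choose $\tau\le\sigma/(6T)$ with $T/\tau\in\mathbb N$.

Both theorems apply, with the same experimental horizon and the same noise. Algorithm 6.1 needs $O(N\log N)$ iterations and polynomially many experiments. Every offline design needs at least $N^{(1-o(1))N}$ experiments, although $K=N(N+1)/2$. Provided that $2T'\tau\le\sigma$, the offline bound remains exponential for experiments as long as $T'=(N-1)^2/8$.

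## 7. Conclusions

For the bilinear Schrödinger equation, fixing the controls before seeing the data can be exponentially costly. With exact data and under Assumption 3.2, we determined the optimal offline and adaptive numbers of experiments for small tolerances. The result is exact for long horizons, and exact up to one experiment for every horizon satisfying (4.1). With noisy data, in the periodic weak-field setting (6.1) and (6.3), an adaptive greedy algorithm converges globally with polynomially many experiments. Under the hypotheses of Example 6.5, no offline algorithm has this property.

These results count experiments. They do not bound the computational cost of finding the controls or of the fitting and discriminatory steps. The horizon in Lemma 4.2 and the signal size $\lambda$ in Lemma 4.3 are not quantified, and the exponents in Theorem 6.3 are not optimized. We do not know whether the additional experiment is necessary at short horizons.

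## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, *Improved algorithms for linear stochastic bandits*, Advances in Neural Information Processing Systems 24, 2011.

[2] A. Agrachev, Yu. Baryshnikov, and A. Sarychev, *Ensemble controllability by Lie algebraic methods*, arXiv:1603.07133.

[3] D. Angluin, *Learning regular sets from queries and counterexamples*, Inform. and Comput., 75 (1987), pp. 87–106.

[4] A. Balitskiy and A. Berdnikov, *Waist of maps measured via Urysohn width*, arXiv:2009.04558.

[5] S. Buchwald, G. Ciaramella, and J. Salomon, *Analysis of a greedy reconstruction algorithm*, SIAM J. Control Optim., 59 (2021), pp. 4511–4537; arXiv:2010.16130.

[6] S. Buchwald, G. Ciaramella, and J. Salomon, *Gauss–Newton oriented greedy algorithms for the reconstruction of operators in nonlinear dynamics*, arXiv:2308.15450.

[7] X. Chen, *Structure theory for ensemble controllability, observability, and duality*, arXiv:1804.10882.

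[8] J. Dixmier, *$C^*$-Algebras*, North-Holland, 1977.

[9] K. Fujiwara and P. Papasoglu, *Asymptotic dimension of planes and planar graphs*, Trans. Amer. Math. Soc., 374 (2021).

[10] J. M. Geremia and H. Rabitz, *Optimal identification of Hamiltonian information by closed-loop laser control of quantum systems*, Phys. Rev. Lett., 89 (2002), 263902.

[11] M. Gromov, *Width and related invariants of Riemannian manifolds*, Astérisque, 163–164 (1988), pp. 93–109.

[12] P. Klein, S. A. Plotkin, and S. Rao, *Excluded minors, network decomposition, and multicommodity flow*, Proc. 25th ACM Symposium on Theory of Computing, 1993.

[13] D. Krieg, E. Novak, L. Plaskota, and M. Ullrich, *Noisy nonlinear information and entropy numbers*, arXiv:2510.23213.

[14] D. Krieg, E. Novak, and M. Ullrich, *How many continuous measurements are needed to learn a vector?*, arXiv:2412.06468.

[15] C. Le Bris, M. Mirrahimi, H. Rabitz, and G. Turinici, *Hamiltonian identification for quantum systems: well-posedness and numerical approaches*, ESAIM Control Optim. Calc. Var., 13 (2007), pp. 378–395.

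[16] J. R. Lee, *Separators in region intersection graphs*, Proc. Innovations in Theoretical Computer Science, 2017.

[17] Z. Leghtas, G. Turinici, H. Rabitz, and P. Rouchon, *Hamiltonian identification through enhanced observability utilizing quantum control*, arXiv:1102.2717.

[18] J.-S. Li and N. Khaneja, *Control of inhomogeneous quantum ensembles*, Phys. Rev. A, 73 (2006), 030302.

[19] J.-S. Li and W. Zhang, *Ensemble control on Lie groups*, arXiv:2008.03243.

[20] Y. Maday and J. Salomon, *A greedy algorithm for the identification of quantum systems*, Proc. 48th IEEE Conference on Decision and Control, 2009, pp. 375–379.

[21] E. D. Sontag, *For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification*, J. Nonlinear Sci., 12 (2002), pp. 553–583.

[22] E. D. Sontag, *Universal nonsingular controls*, Systems Control Lett., 19 (1992), pp. 221–224.

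[23] M. Ullrich, *A Borsuk–Ulam theorem for adaptive continuous measurements*, arXiv:2610.33781.
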